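# A Quantitative Multiset Schur's Lemma with an Application to the Limits of Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahat and Jutten used a multiset form of Schur's lemma to decide when the Fisher information matrix (FIM) of joint independent subspace analysis (JISA) is invertible. This paper asks how large its smallest eigenvalue can be. We consider $N$ real sources of dimension $m$ in each of $K$ datasets, which are linked by a regular graph of degree $d\ge2$. There are two main contributions. First, we prove a limit. If the sources are correlated only along the links, with canonical correlations at most $\rho\le 1/(2d)$, then the eigenvalue is at most $36d\rho^2\Psi(N)^2$. Here $\Psi$ is explicit in terms of $m$, $d$ and the Dirichlet eigenvalues of the graph. Second, we show that this limit is attained up to an absolute constant, for every such graph and all $N\ge2$ and $m$. The same order can be reached from any well-conditioned model, identifiable or not, by changing each link by at most a sufficiently small $\rho$. The proof rests on quantitative versions of both multiset Schur lemmas.

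**Keywords** Schur's lemma, coupled decompositions, identifiability, Fisher information, independent subspace analysis, independent vector analysis, quantum expanders, data fusion

## 1 Introduction

Schur's lemma says that inequivalent irreducible representations have no non-zero intertwiner. Lahat and Jutten [1] gave a multiset analogue for the coupled equations $L^{[k]}R^{[k,l]}=P^{[k,l]}L^{[l]}$. They showed that these equations govern the singularity of the FIM of second-order JISA [2]. The identifiability analysis was developed further in [3], and the algebra in [4]. The case of one-dimensional sources is independent vector analysis (IVA) [5].

These results separate zero information from positive information. From them, [1] concludes that very few links between datasets may suffice for data fusion. The Cramér–Rao bound, however, depends on the size of the FIM. Similarly, the perturbation bounds of Cai and Li [6] for joint block diagonalization depend on moduli of uniqueness and non-divisibility, which they take as input. This leaves open how much information a given set of links can carry, and for how many sources.

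We answer this question up to absolute constants for real, weakly linked sources of equal dimension, on every regular link graph of degree at least two. The answer, Theorem 4.2, depends on more than the number of links. With two datasets, the information is $O(N^{-2})$ however large $m$ is. With three, it is of order $N^{-4/(3m(m+1))}$. Lengthening a cycle of datasets eventually stops helping. On an expander with three links per dataset, exponentially many sources in $Km^2$ can be kept at constant information.

The closest quantitative work that we know is Pisier's [7], which builds on Hastings's random quantum expanders [8]. For a fixed level of separation and all large $n$, Pisier constructs $\exp(\beta nm^2)$ separated $n$-tuples of $m\times m$ unitary matrices. This is optimal up to the value of $\beta$. We borrow his strategy: a spectral gap turns distance between equivalence classes into the absence of approximate intertwiners. Our result gives the exact exponent at every level of separation, holds near arbitrary prescribed data, and accounts for the graph. It needs a gap that is linear in the size of a perturbation and independent of the matrices being perturbed (Lemma 1). Strong convergence theorems such as [9] are asymptotic in the dimension and do not give this uniformity. The other borrowed tools are credited in the appendices.

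All matrices are real. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[X,M]=XM-MX$. The letters $c,C$, with or without subscripts, denote positive absolute constants. The symbol $\asymp$ denotes equality up to such constants.

Section 2 gives the definitions. Section 3 states the quantitative lemmas, Section 4 applies them to JISA, and Section 5 discusses the result. The longer proofs are in the appendices.

## 2 Basic Definitions

### 2.1 Separation, Irreducibility

A *coupled set* is a symmetric $Km\times Km$ matrix $P$, partitioned into $m\times m$ blocks $P^{[k,l]}$. "Block-diagonal" always refers to this partition.

**Definition 2.1 (Separation).** The separation of two coupled sets is
$$\operatorname{sep}(P,R)=\min_{L\ne0\ \text{block-diagonal}}\frac{\|PL-LR\|_F}{\|L\|_F}.$$

Separation is symmetric in $P$ and $R$. It does not change when either set is conjugated by a block-diagonal orthogonal matrix.

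**Definition 2.2 (Irreducibility).** A coupled set is irreducible if every symmetric block-diagonal matrix that commutes with it is a multiple of $I$.

This is coupled irreducibility in the sense of [4], as one sees by taking spectral projections.

### 2.2 Admissible Perturbations

We fix a simple $d$-regular graph $\Gamma$ on the datasets $\{1,\dots,K\}$, with $d\ge2$. Its edges are called *links*. Sums over links count each link once.

**Definition 2.3 (Admissible perturbation).** A coupled set $\Delta$ is $\rho$-admissible if $\|\Delta^{[k,l]}\|\le\rho$ on every link and all its other blocks are zero.

Such a matrix satisfies $\|\Delta\|\le d\rho$.

**Definition 2.4 (Profile).** For $f\in\mathbb R^K$ and a non-empty set $S$ of datasets, let
$$\mathcal E(f)=\frac1d\sum_{\text{links }\{k,l\}}(f_k-f_l)^2,\qquad \lambda(S)=\min_{f\neq0,\ \operatorname{supp}f\subseteq S}\frac{\mathcal E(f)}{\|f\|^2}.$$
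For $N\ge2$, define
$$D=\frac{dm^2}{2}-\frac{m(m-1)}2,\qquad \Psi(N)=\min_{S}\ \max\Big\{\sqrt{\lambda(S)},\ N^{-1/(D|S|)}\Big\}.\tag{1}$$

The number $D$ counts the link parameters per dataset, less those absorbed by an orthogonal change of basis. We have $D\ge\max\{m,\,d/2,\,dm^2/4\}$ and $0<\Psi(N)<1$.

## 3 A Quantitative Multiset Schur's Lemma

### 3.1 A Quantitative Form of the First Lemma

We begin with a single dataset. A GOE matrix is a symmetric $m\times m$ matrix with independent centred Gaussian entries, of variance $1/m$ above the diagonal and $2/m$ on it.

**Lemma 1 (First lemma, one dataset).** Let $H_1,H_2$ be arbitrary symmetric $m\times m$ matrices, with $m\ge2$. Let $X_a=H_a+\sigma G_a$, where $\sigma>0$ and $G_1,G_2$ are independent GOE matrices. For every $\varepsilon>0$, with probability at least $1-(C\varepsilon)^{m-1}$,
$$\|[X_1,M]\|_F^2+\|[X_2,M]\|_F^2\ge\varepsilon^2\sigma^2\|M\|_F^2\quad\text{for all symmetric traceless }M.\tag{2}$$

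**Remark 1.** Halmos [10] proved that irreducible operators are dense. Herrero and Szarek [11] found matrices at a dimension-free distance from all reducible ones. For symmetric pairs, Lemma 1 gives both properties at once: within spectral distance $\sigma$ of any pair lies a pair at distance at least $c\sigma$ from every reducible pair.

For a symmetric block-diagonal $M$, put $\mu_k=\operatorname{tr}M^{[k]}/m$ and
$$Q(M)=\sum_k\|M^{[k]}-\mu_kI\|_F^2+m\,\mathcal E(\mu).$$

**Lemma 2 (First lemma, multiset).** There is a constant $c_0\le1/2$ with the following property. For every coupled set $P$ and every $\rho>0$, there is a $(\rho/2)$-admissible $\Delta$ such that every $X=P+\Delta+\Delta'$, with $\Delta'$ being $c_0\rho$-admissible, satisfies
$$\|[X,M]\|_F^2\ge c_0^2\,d\rho^2\,Q(M)\quad\text{for all symmetric block-diagonal }M.\tag{3}$$

If $\Gamma$ is connected, (3) implies that $X$ is irreducible. Lemmas 1 and 2 are proved in Appendix B.

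### 3.2 A Quantitative Form of the Second Lemma

**Lemma 3 (Second lemma, construction).** Let $N\ge2$ and $\rho>0$. For every coupled set $P$ and every family of at most $N$ coupled sets $R_j$, there is a $\rho$-admissible $\Delta$ such that $X=P+\Delta$ satisfies (3) and
$$\operatorname{sep}(X,R_j)\ge c\sqrt d\,\rho\,\Psi(N)\quad\text{for all }j.$$

Applying Lemma 3 to one source after another gives the following.

**Corollary 3.1.** For any coupled sets $P_1,\dots,P_N$, there are $\rho$-admissible $\Delta_i$ such that $\operatorname{sep}(P_i+\Delta_i,P_j+\Delta_j)\ge c\sqrt d\,\rho\,\Psi(N)$ for all $i\ne j$. Each $P_i+\Delta_i$ satisfies (3).

The next lemma shows that only the constant can be improved.

**Lemma 4 (Second lemma, limit).** Among any $N\ge2$ matrices $\Delta_i$ that are $\rho$-admissible, there are two, with $i\ne j$, such that
$$\operatorname{sep}(I+\Delta_i,I+\Delta_j)^2\le18\,d\rho^2\,\Psi(N)^2.$$

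Lemmas 3 and 4 are proved in Appendix C.

**Example 1 (Two datasets).** The assumption $d\ge2$ is necessary. Let $K=2$ and $d=1$, and let $(s_i,u_i,v_i)$ be a leading singular triple of $\Delta_i^{[1,2]}$. Choosing $L^{[1]}=u_iu_j^\top$ and $L^{[2]}=v_iv_j^\top$ gives $\operatorname{sep}(I+\Delta_i,I+\Delta_j)\le|s_i-s_j|$. For some pair this is at most $\rho/(N-1)$. Formula (1) would instead give $\Psi(N)=N^{-1/m}$.

## 4 The Fisher Information of JISA

In JISA, each dataset is an unknown invertible mixture of $N$ independent Gaussian sources. We normalize each source within each dataset, as in [1, Appendix D]. Source $i$ then has a *normalized covariance* $P_i$, that is, a positive definite coupled set with $P_i^{[k,k]}=I$. The singular values of $P_i^{[k,l]}$ are its canonical correlations between datasets $k$ and $l$.

### 4.1 From the FIM to Separation

The FIM for the interference between sources decouples over pairs [2]. By the factorization in [1, Section 4.1], the block $\mathcal H(P,R)$ of a pair is the matrix of the quadratic form
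$$(L_1,L_2)\longmapsto\big\|P^{-1/2}(L_1R-PL_2)R^{-1/2}\big\|_F^2\tag{4}$$
on pairs of block-diagonal matrices. We call
$$\mathcal I(P_1,\dots,P_N)=\min_{i\ne j}\lambda_{\min}\big(\mathcal H(P_i,P_j)\big)$$
the *information* of the model. With $T$ samples, the Cramér–Rao bound in the worst direction is proportional to $1/(T\mathcal I)$.

**Proposition 4.1.** If $P,R$ are normalized covariances with eigenvalues in $[1/\kappa,\kappa]$, then
$$\frac{\operatorname{sep}(P,R)^2}{8\kappa^4}\le\lambda_{\min}(\mathcal H(P,R))\le\frac{\kappa^2}2\operatorname{sep}(P,R)^2 .$$
The second inequality needs only the lower bound on the eigenvalues.

*Proof.* Put $Z=L_1R-PL_2$. The form (4) lies between $\kappa^{-2}\|Z\|_F^2$ and $\kappa^2\|Z\|_F^2$. Taking $L_1=L_2$ gives the second inequality.

The block-diagonal part of $Z$ is $L_1-L_2$, so $\|L_1-L_2\|_F\le\|Z\|_F$. Hence both
$$L_1R-PL_1=Z+P(L_2-L_1)\quad\text{and}\quad L_2R-PL_2=Z+(L_2-L_1)R$$
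have Frobenius norm at most $2\kappa\|Z\|_F$. It follows that $\operatorname{sep}(P,R)^2(\|L_1\|_F^2+\|L_2\|_F^2)\le8\kappa^2\|Z\|_F^2$. ∎

### 4.2 Main Result: The Attainable Information

**Theorem 4.2 (JISA information limit).** Let $\Gamma$ be $d$-regular with $d\ge2$. Let $m\ge1$, $N\ge2$ and $\kappa\ge1$, and let $P_1,\dots,P_N$ be normalized covariances.

1. If every $P_i-I$ is $\rho$-admissible and $P_i\succeq I/\kappa$, then
$$\mathcal I(P_1,\dots,P_N)\le9\kappa^2\,d\rho^2\,\Psi(N)^2.$$
2. Suppose that the $P_i$ have eigenvalues in $[1/\kappa,\kappa]$ and are otherwise arbitrary, and let $0<\rho\le1/(2\kappa d)$. Then there are $\rho$-admissible $\Delta_i$ such that the $P_i+\Delta_i$ are normalized covariances and
$$\mathcal I(P_1+\Delta_1,\dots,P_N+\Delta_N)\ge c\,\kappa^{-4}\,d\rho^2\,\Psi(N)^2.$$
If $\Gamma$ is connected, the perturbed sources are also irreducible.

In particular, for $\rho\le1/(2d)$, the largest information of $N$ sources with every $P_i-I$ being $\rho$-admissible lies between $c\,d\rho^2\Psi(N)^2$ and $36\,d\rho^2\Psi(N)^2$.

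*Proof.* Part 1 follows from Lemma 4 and Proposition 4.1. In part 2, $\|\Delta_i\|\le1/(2\kappa)$, so the perturbed eigenvalues lie in $[1/(2\kappa),2\kappa]$. Now apply Corollary 3.1 and Proposition 4.1. For the last statement, use part 1 with $\kappa=2$, and part 2 with $P_i=I$ and $\kappa=1$. ∎

We evaluate $\Psi$ in two scenarios.

**Scenario 4.1 (Complete graphs and expanders).** Suppose that $\mathcal E(f)\ge\gamma\|f\|^2$ whenever $\sum_kf_k=0$, where $0<\gamma\le1$. The complete graph allows $\gamma=1$. With $z=N^{-1/(DK)}$,
$$z\sqrt{\gamma/2}\le\Psi(N)\le z.$$
The upper bound comes from taking all datasets as $S$. For the lower bound, put $a=1-|S|/K$. Cauchy–Schwarz gives $\lambda(S)\ge\gamma a$, which suffices if $a\ge z^2/2$. Otherwise, $N^{-1/(D|S|)}=z^{1/(1-a)}\ge z^{1+z^2}\ge0.8z$.

**Scenario 4.2 (Cycles).** Let $\Gamma$ be a cycle, let $t=(\ln N)/D$, and suppose that $3\le t\le K$. Then
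$$\Psi(N)\asymp(\ln t)/t.$$
Indeed, the whole cycle contributes at least $1/e$ to (1). Among proper subsets it suffices to consider arcs, and an arc of $\ell$ datasets has $\lambda=1-\cos\frac{\pi}{\ell+1}\asymp\ell^{-2}$. Taking $\ell=\lfloor t/\ln t\rfloor$ gives the upper bound. Conversely, either $\ell\le2t/\ln t$, or $e^{-t/\ell}\ge t^{-1/2}\ge(\ln t)/t$.

## 5 Discussion

Table 1 compares several link graphs, all of which admit identifiable models with any number of sources.

| Link graph | Best value of $\mathcal I/(d\rho^2)$ |
|---|---|
| Two datasets | $O(N^{-2})$, for every $m$ |
| Three datasets, all linked | $\asymp N^{-4/(3m(m+1))}$ |
| Cycle, with $3\le t=(\ln N)/D\le K$ | $\asymp(\ln t)^2/t^2$ |
| Expander, with $\gamma$ fixed | $\asymp N^{-2/(DK)}$ |

*Table 1: Attainable information for $\rho\le1/(2d)$. In the last row the constants depend on $\gamma$.*

The conclusion of [1] about few links thus has a quantitative form. Up to $N=2^D$ sources, every regular graph of degree at least two attains the order $d\rho^2$. For larger $N$, the obstruction is a set $S$ of datasets that is weakly attached to the rest and has too few parameters to distinguish all sources. Up to constants, Theorem 4.2 shows that there is no other obstruction.

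The result has limitations. The construction is probabilistic, and its constants are small and not optimized. The FIM is a local quantity, so the theorem does not give the sample size at which an estimator approaches the Cramér–Rao bound. We have not treated irregular graphs, unequal dimensions or complex data.

## A Some Algebraic and Probabilistic Properties

**Identity A.1.** Let $X,R$ be symmetric, and let $L=U\operatorname{diag}(s)V^\top$ with $U,V$ orthogonal and $s\ge0$. Put $x=U^\top XU$ and $y=V^\top RV$. Then
$$\|XL-LR\|_F^2=\sum_{\alpha,\beta}\Big[\tfrac12(s_\alpha-s_\beta)^2(x_{\alpha\beta}^2+y_{\alpha\beta}^2)+s_\alpha s_\beta(x_{\alpha\beta}-y_{\alpha\beta})^2\Big].\tag{5}$$

*Proof.* The left side is $\sum(x_{\alpha\beta}s_\beta-s_\alpha y_{\alpha\beta})^2$. Average the terms $(\alpha,\beta)$ and $(\beta,\alpha)$. ∎

Note that $\sum(s_\alpha-s_\beta)^2x_{\alpha\beta}^2=\|[X,U\operatorname{diag}(s)U^\top]\|_F^2$.

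We use three known facts.

- **Milnor's bound [12].** A subset of $\mathbb R^n$ defined by polynomial equations of degree at most 3 has at most $5^n$ connected components.
- **The Lovász local lemma [13, Chapter 5].** Consider finitely many events, each determined by some of a family of independent variables. Suppose that numbers $x_A\in(0,1)$ satisfy $\Pr(A)\le x_A\prod_B(1-x_B)$, where $B$ runs over the other events that share a variable with $A$. Then with positive probability none of the events occurs.
- **Gaussian norms [14].** An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has expected spectral norm at most 2. Hence such a matrix, and likewise a GOE matrix, has norm at most 6 with probability at least $1/2$.

The next bound does not depend on the coefficients of the polynomials involved. Its proof is a Gaussian version of Vitushkin's grid argument [15]. The use of tube bounds in smoothed analysis goes back to work such as [16].

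**Lemma A.2 (Tubes).** Let $\Theta\subseteq\mathbb R^\nu$ be a smooth submanifold of dimension $p<n$, defined by equations of degree at most 3. Let $F(\theta,y)=T(\theta)y+f(\theta)\in\mathbb R^n$ be a polynomial map of total degree at most 3. Let $y\in\mathbb R^n$ be Gaussian with identity covariance and any mean. Then, for all $\delta>0$,
$$\Pr\big\{\exists\theta\in\Theta:\ \|T(\theta)^{-1}\|\le2,\ \|F(\theta,y)\|\le\delta\sqrt n\big\}\le C_0^{\,n+\nu}\delta^{\,n-p},\qquad C_0=600.$$

*Proof.* We may absorb the mean into $f$ and assume that $\delta\le1/5$. By Sard's theorem, $F$ has a regular value $v$ on $\Theta\times\mathbb R^n$ with $\|v\|\le\delta\sqrt n$. The algebraic set $\tilde Z=\{\theta\in\Theta,\ F=v\}$ is empty or is a manifold of dimension $p$. Let $Z$ be its projection on the $y$ coordinates. On the event in question, $y-T(\theta)^{-1}(F(\theta,y)-v)\in Z$, so $\operatorname{dist}(y,Z)\le4\delta\sqrt n$.

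The projection of $Z$ on any $p+1$ coordinates has measure zero. We can therefore shift the grid $\delta\mathbb Z^n$ so that no point of $Z$ has more than $p$ coordinates at grid values. A *flat* is obtained by fixing a set $J$ of at most $p$ coordinates, possibly none, at grid values $z$. The part of $\tilde Z$ above a flat has at most $5^{n+\nu}$ components. For each flat and each component, mark one point of the projection of that component.

Every point of $Z$ is within $\delta\sqrt n$ of a marked point. To see this, take a closed grid cube that contains the point, and a face of least dimension that meets $Z$, allowing the cube itself. This face spans a flat, and its relative boundary misses $Z$. Some component above that flat has a projection that meets the face. Being connected, this projection lies inside the face.

It remains to add up the Gaussian measures of the balls of radius $5\delta\sqrt n$ about the marked points $x$. Such a ball has volume at most $(5\delta)^n(2\pi e)^{n/2}$, and on it $\|y\|^2\ge\|x\|^2/2-n$. Its measure is thus at most $(5e\delta)^ne^{-\|z\|^2/4}$. For fixed $J$,
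$$\sum_ze^{-\|z\|^2/4}\le(1+2\sqrt\pi/\delta)^{|J|}\le(4/\delta)^p.$$
The total is at most $2^n5^{n+\nu}(5e\delta)^n(4/\delta)^p$. ∎

## B Proof of Lemma 1 and Lemma 2

**Proof of Lemma 1.** By scaling, let $\sigma=1$. We first show that no subspace is mapped almost into a slightly larger one. The extra dimensions avoid the quadratic loss in Cheeger's inequality, an idea known for graphs [17, 18].

*Step 1: subspaces.* For $1\le r\le m/2$, put $b=\lfloor r/8\rfloor$ and $w=r+b$. Let $\mathcal B_r$ be the event that some $m\times w$ matrix $W$ with orthonormal columns, whose first $r$ columns form $U$, satisfies
$$\sum_{a=1}^2\|(I-WW^\top)X_aU\|_F^2\le\tau^2r.\tag{6}$$

By the volume argument, the matrices $W$ have a $1/4$-net in spectral norm of size at most $9^{mw}$. Consider those $W$ within $1/4$ of one net point. The GOE is orthogonally invariant and the $H_a$ are arbitrary, so we may take this point to be $\binom{I_w}{0}$.

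The top square blocks $W_0$ of $W$ and $U_0$ of $U$ then have inverses of norm at most $4/3$. Write
$$UU_0^{-1}=\binom{I_r}{A},\qquad WW_0^{-1}=\binom{I_w}{B},\qquad\|A\|,\|B\|\le\tfrac13 .$$
The pair $\theta=(A,B)$ lies in the set $\Theta$ defined by $(-B\ \ I)\binom IA=0$. These equations express the last $m-w$ rows of $A$ in terms of $B$ and the other rows of $A$. Thus $\Theta$ is a manifold of dimension $p=r(m-r)+b(m-w)$, in a space of dimension $\nu\le3mr$.

Put $F_a=(-B\ \ I)X_a\binom IA$. Since $(-B\ \ I)W=0$, (6) implies $\sum_a\|F_a\|_F^2\le4\tau^2r$. Let $y_a$ consist of the last $m-w$ rows and first $r$ columns of $X_a$. Condition on all entries of $X_a$ outside $y_a$ and its transpose. Then
$$F_a=y_a-B'y_a^\top A'+f_a(A,B),$$
where $B'$ and $A'$ are submatrices of $B$ and $A$. The linear part in $y$ is within $1/9$ of the identity.

We apply Lemma A.2 to $\sqrt m\,(y_1,y_2)$, with $n=2r(m-w)$. The exponent is
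$$q=n-p=r(m-r)-b(m+r-b)\ge mr/4.$$
Moreover, $q\ge m-1$: if $b=0$ then $q=r(m-r)$, and otherwise $r\ge8$. As $n\ge mr/4$, we may take $\delta=4\tau$. Including the net,
$$\Pr(\mathcal B_r)\le9^{2mr}C_0^{5mr}(4\tau)^q\le(C_1\tau)^q.$$
Summing over $r$, some $\mathcal B_r$ occurs with probability at most $(2C_1\tau)^{m-1}$. From now on, suppose that none occurs.

*Step 2: commutators.* First let $M\succeq0$ have rank at most $m/2$. Let its eigenvalues be $s_1\ge s_2\ge\cdots$, extended by zeros. In its eigenbasis, put $z_{\alpha\beta}=\sum_a(X_a)_{\alpha\beta}^2$. Define
$$r^+=r+\lfloor r/8\rfloor+1,\qquad\omega_r=(s_r-s_{r^+})^2/r.$$
For $\alpha<\beta$,
$$\sum_{r\ge\alpha,\ r^+\le\beta}\omega_r\le(s_\alpha-s_\beta)\sum_{j=\alpha}^{\beta-1}(s_j-s_{j+1})\sum_{r:\ r\le j<r^+}\frac1r\le2(s_\alpha-s_\beta)^2 .$$
For the last inequality, note that if $r_0$ is the least index in the innermost sum, that sum has at most $r_0/8+1$ terms.

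Since $\omega_r=0$ for $r>m/2$, and (6) fails for every $r\le m/2$,
$$\sum_a\|[X_a,M]\|_F^2=2\sum_{\alpha<\beta}z_{\alpha\beta}(s_\alpha-s_\beta)^2\ge\sum_r\omega_r\sum_{\alpha\le r,\ \beta\ge r^+}z_{\alpha\beta}\ge\tau^2\sum_r(s_r-s_{r^+})^2 .$$
The map $r\mapsto r^+$ is injective and omits $1,9,18,27,\dots$. Hence $\sum s_{r^+}^2\le\frac89\sum s_r^2$. By the triangle inequality and $1-\sqrt{8/9}>1/18$, the right side is at least $(\tau/18)^2\|M\|_F^2$.

Now let $M$ be symmetric and traceless, with median eigenvalue $\mu$. The positive and negative parts $M_\pm$ of $M-\mu I$ have rank at most $m/2$. Comparing entries in the eigenbasis gives
$$\|[X_a,M]\|_F^2\ge\|[X_a,M_+]\|_F^2+\|[X_a,M_-]\|_F^2.$$
Also, $\|M_+\|_F^2+\|M_-\|_F^2\ge\|M\|_F^2$. Taking $\tau=18\varepsilon$ proves (2). ∎

**Proof of Lemma 2.** For each link $k<l$, take a polar decomposition $P^{[k,l]}=H_0O$ and replace this block by
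$$Y^{[k,l]}=HO,\qquad H=H_0+\tfrac\rho4I+\sigma G,\qquad\sigma=\tfrac\rho{48}.$$
The matrices $G$ are independent GOE matrices, each conditioned on $\|G\|\le6$. Let $Y$ be the resulting coupled set. Then $\Delta=Y-P$ is $(\rho/2)$-admissible, and $H\succeq(\rho/8)I$.

Apply (5) with $M^{[k]}$, $H$ and $OM^{[l]}O^\top$ in the roles of $X$, $L$ and $R$. This gives
$$\|M^{[k]}Y^{[k,l]}-Y^{[k,l]}M^{[l]}\|_F^2\ge\tfrac12\|[H,M^{[k]}]\|_F^2+\tfrac12\|[O^\top HO,M^{[l]}]\|_F^2+\tfrac{\rho^2}{64}m(\mu_k-\mu_l)^2.\tag{7}$$
So the link supplies $H$ to dataset $k$ and $O^\top HO$ to dataset $l$. Each is a fixed symmetric matrix plus $\sigma$ times a conditioned GOE matrix.

At each dataset, form $\lfloor d/2\rfloor\ge d/3$ disjoint pairs of its links. For $m\ge2$, the two matrices supplied by a pair violate (2) with probability at most $4(C\varepsilon)^{m-1}$. We fix $\varepsilon$ so that this is at most $1/9$. Each pair shares a link with at most two other pairs. By the local lemma with $x_A=1/3$, there is an outcome in which all pairs satisfy (2). For $m=1$ any outcome will do, since $M^{[k]}=\mu_k$.

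Summing (7) over the links yields $\|[Y,M]\|_F^2\ge16c_0^2\,d\rho^2Q(M)$ for a small absolute constant $c_0$.

Finally, let $\Delta'$ be $\rho'$-admissible. On a link, the block of $[\Delta',M]$ has Frobenius norm at most
$$\rho'\big(\|M^{[k]}-\mu_kI\|_F+\|M^{[l]}-\mu_lI\|_F+\sqrt m\,|\mu_k-\mu_l|\big).$$
Hence $\|[\Delta',M]\|_F^2\le6d\rho'^2Q(M)$. With $\rho'=c_0\rho$, (3) follows because $4-\sqrt6>1$. ∎

## C Proof of Lemma 3 and Lemma 4

**Proof of Lemma 3.** Write $\psi=\Psi(N)$. Let $Y$ be the perturbation of $P$ given by Lemma 2, and put
$$X=Y+\sigma G,\qquad\sigma=c_0\rho/6.$$
Here $G$ is symmetric and supported on the links. Its blocks $G^{[k,l]}$, $k<l$, are independent matrices with $\mathcal N(0,1/m)$ entries, each conditioned to have norm at most 6. In every outcome, $X-P$ is $\rho$-admissible and (3) holds.

*Step 1: patches.* For a set $S$ of datasets, let $e(S)$ and $\partial(S)$ be the numbers of links inside $S$ and leaving $S$. Thus $2e(S)+\partial(S)=d|S|$.

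Call $S$ *wide* if it is connected and $\lambda(S)<\psi^2$. By (1), a wide set satisfies
$$N\le\psi^{-D|S|}.\tag{8}$$
A *patch* is a wide set $S$ together with integers $0\le u_k\le m$, $k\in S$, such that
$$\operatorname{def}(S,u):=\frac{\partial(S)}d+\sum_{k\in S}\frac{u_k}m\le\frac{\psi|S|}{16}.\tag{9}$$

Let $\tau\le1$ be a constant to be chosen. Let $\mathcal A_S$ be the event that there exist a patch $(S,u)$, an index $j$, orthogonal matrices $O_k$, and matrices $Z_{kl}$ of rank at most $u_k+u_l$, such that
$$\sum_{\text{links in }S}\big\|X^{[k,l]}-O_kR_j^{[k,l]}O_l^\top-Z_{kl}\big\|_F^2\le(\tau\psi\sigma)^2\,m\,e(S).\tag{10}$$

*Step 2: all these events can be avoided.* Fix $S$, $u$ and $j$. Write each $Z_{kl}$ as a product of two factors with inner dimension $u_k+u_l$. Let $\theta$ consist of these factors and the $O_k$. Let $y$ consist of the blocks $\sqrt m\,X^{[k,l]}/\sigma$ on the links in $S$.

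Without the conditioning, Lemma A.2 applies to (10) with $T=I$, $\delta=\tau\psi$ and
$$n=m^2e(S),\qquad p\le|S|\frac{m(m-1)}2+2md\sum_{k\in S}u_k,\qquad\nu\le m^2|S|+2md\sum_{k\in S}u_k.$$
By (9) and $dm^2\le4D$,
$$n-p\ge D|S|-2dm^2\operatorname{def}(S,u)\ge D|S|(1-\psi/2),\qquad n+\nu\le5D|S|.$$
The conditioning costs a factor of at most $2^{e(S)}\le2^{D|S|}$. There are at most $(m+1)^{|S|}\le2^{D|S|}$ choices of $u$. Using (8) for the choices of $j$, and $\psi^{-\psi/2}\le2$, we obtain
$$\Pr(\mathcal A_S)\le\Big(4C_0^5\,\psi^{-1}(\tau\psi)^{1-\psi/2}\Big)^{D|S|}\le\big(8C_0^5\sqrt\tau\big)^{D|S|}.$$
Choose $\tau$ so that $8C_0^5\sqrt\tau=2^{-16}$. Then $\Pr(\mathcal A_S)\le2^{-8d|S|}$.

Two such events share a variable only if their sets intersect. A given dataset lies in at most $d^{2\ell}\le2^{2d\ell}$ connected sets of size $\ell$, as one sees by walking around a spanning tree. Put $x_S=2^{-4d|S|}$. Over the connected sets containing a given dataset, these weights sum to at most $1/15$. The product in the local lemma is therefore at least $(14/15)^{|S|}\ge x_S$, and the lemma applies.

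We fix an outcome in which no $\mathcal A_S$ occurs.

*Step 3: an approximate intertwiner has nearly constant singular values in each dataset.* Let $R=R_j$, $\varepsilon=\tau/128$ and $\eta=\varepsilon\psi$. Suppose, for a contradiction, that a block-diagonal $L$ with $\|L\|_F^2=m$ satisfies
$$\|XL-LR\|_F^2\le\tfrac12c_0^2\,d\rho^2\eta^2m=18\,d\sigma^2\eta^2m.\tag{11}$$
Take singular value decompositions $L^{[k]}=U_k\Sigma_kV_k^\top$. Let $\mu_k$ and $v_k$ be the mean and variance of the $m$ singular values of $L^{[k]}$. Applying (5), and then (3) with $M^{[k]}=U_k\Sigma_kU_k^\top$, gives
$$\sum_kv_k+\mathcal E(\mu)\le\eta^2,\qquad\text{and hence}\qquad1-\eta^2\le\|\mu\|^2\le1.$$
Let $u_k$ be the number of singular values of $L^{[k]}$ below $\mu_k/2$. By Chebyshev's inequality, $\mu_k^2u_k/m\le4v_k$.

*Step 4: the level sets of $\mu$ contain many patches.* For $t\ge0$, let $\mathcal C_t$ be the collection of connected components of $\{k:\mu_k^2>t\}$. The *mass* of a class of components is $\int_0^\infty\sum|S|\,dt$, where the sum runs over the members of $\mathcal C_t$ in that class.

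We first bound the mass of the wide components. Any two components, at any levels, are either nested, or disjoint with no link between them. For each maximal non-wide component $S$, let $t_S$ be the least $t\ge0$ with $S\in\mathcal C_t$, and put $g_k=\mu_k-\sqrt{t_S}$ on $S$. Put $g_k=0$ outside these components.

A neighbour $l\notin S$ of such a component has $g_l=0$ and $\mu_l\le\sqrt{t_S}$. Thus $|g_k-g_l|\le|\mu_k-\mu_l|$ on every link. Adding the inequalities $\lambda(S)\ge\psi^2$ over these components gives
$$\psi^2\|g\|^2\le\mathcal E(g)\le\mathcal E(\mu)\le\eta^2,$$
so $\|g\|\le\varepsilon$. Dataset $k$ lies in a wide component for every $t<(\mu_k-g_k)^2$. The wide components therefore have mass at least $\|\mu-g\|^2\ge(1-2\varepsilon)^2\ge3/4$.

Next, by Cauchy–Schwarz,
$$\int_0^\infty\sum_{S\in\mathcal C_t}\operatorname{def}(S,u)\,dt=\frac1d\sum_{\text{links}}|\mu_k^2-\mu_l^2|+\sum_k\frac{\mu_k^2u_k}m\le\sqrt2\,\eta+4\eta^2\le2\eta.$$
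The components that violate (9) thus have mass at most $32\varepsilon\le1/4$. It follows that the patches have mass at least $1/2$.

*Step 5: conclusion.* Put $O_k=U_kV_k^\top$. From the matrix $U_k^\top X^{[k,l]}U_l-V_k^\top R^{[k,l]}V_l$, remove the $u_k$ rows and $u_l$ columns that correspond to the small singular values. Let $h_{kl}$ be the sum of the squares of the remaining entries. Then $h_{kl}$ has the form of a summand in (10).

On the remaining entries, $s_\alpha s_\beta\ge\mu_k\mu_l/4$. Each link appears twice in (5), so
$$2\|XL-LR\|_F^2\ge\sum_{\text{links}}\min(\mu_k^2,\mu_l^2)\,h_{kl}=\int_0^\infty\sum_{S\in\mathcal C_t}\ \sum_{\text{links in }S}h_{kl}\,dt.$$
On a patch, (10) fails and $e(S)\ge d|S|/4$. By Step 4,
$$\|XL-LR\|_F^2\ge\tau^2\psi^2\sigma^2dm/16.$$
This contradicts (11), because $18\varepsilon^2<\tau^2/16$. Hence $\operatorname{sep}(X,R_j)\ge(c_0\varepsilon/\sqrt2)\sqrt d\,\rho\,\psi$. ∎

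**Proof of Lemma 4.** Let $S$ attain the minimum in (1), and let $f$ attain $\lambda(S)$. Replace $f$ by $|f|$, restrict it to the component of its support with the least Rayleigh quotient, and shrink $S$ to that component. Neither term in (1) increases. We may thus assume that $S$ is connected, that $f>0$ on $S$, and that $\|f\|=1$.

Take $L^{[k]}=f_kI$. By (5),
$$\operatorname{sep}(I+\Delta_i,I+\Delta_j)^2\le2d\rho^2\lambda(S)+\|\Delta_i-\Delta_j\|_f^2,\qquad\|\Delta\|_f^2:=\frac1m\sum_{k,l}f_kf_l\|\Delta^{[k,l]}\|_F^2.\tag{12}$$
If $|S|=1$, the last term vanishes and we are done.

Otherwise, fix a spanning tree of $S$. Before applying (12), we conjugate each $\Delta_i$ by its own block-diagonal orthogonal matrix, chosen as follows. On the first link of the tree, a singular value decomposition makes the block diagonal. We then attach the other $|S|-2$ datasets one at a time, using a QR decomposition to make each new block triangular.

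This creates $|S|m(m-1)/2$ zeros, in positions that do not depend on $i$. The restrictions of the $\Delta_i$ to $S$ now lie in one linear space of dimension at most $D|S|$. On this space $\|\cdot\|_f$ is a Euclidean norm, and $\|\Delta_i\|_f\le\sqrt d\,\rho$.

Let $\delta\le2\sqrt d\,\rho$ be the least distance between two of these $N$ points. If $\delta>0$, comparing volumes gives
$$N\le\big(1+2\sqrt d\,\rho/\delta\big)^{D|S|}\le\big(4\sqrt d\,\rho/\delta\big)^{D|S|}.$$
In all cases, $\delta\le4\sqrt d\,\rho\,N^{-1/(D|S|)}$. For the closest pair, the right side of (12) is at most $18\,d\rho^2\Psi(N)^2$. ∎
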